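# A Short Proof and a Correction of the Convergence Theorem for the Divide-and-Cut Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the divide-and-cut algorithm of Kuno, Konno and Irie for minimizing a linear function over a polytope under $p$ constraints on products of two nonnegative affine functions. Their main theorem asserts finite termination for a tolerance $\epsilon>0$, and optimality of all accumulation points for $\epsilon=0$. We prove the first assertion in a few lines, without taking a limit. The second is false as stated: we give an instance with $p=3$ on which every run has an infeasible accumulation point. The inequality behind our proof shows that the second assertion does hold along every infinite branch of the search tree. It also holds for the whole sequence if $p=1$, or if the algorithm is modified so that all subproblems share each cut.

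**Key words:** Global optimization, multiplicative constraint, branch-and-bound, convergence proof, counterexample.

## 1. Introduction

Subdividing a region at the solution of its relaxed problem is an old device in global optimization, used for instance by Falk-Soland [1] and Soland [9]. Its analysis needs care, since the regions need not shrink to points. For concave minimization, convergence proofs and their simplifications can be found in Jaumard-Meyer [3], Locatelli-Raber [7] and Kuno-Ishihama [5]. The general theory is given in Horst-Tuy [2].

Kuno-Konno-Irie [6] designed a method of this kind, Algorithm DC, for linear programs with $p$ multiplicative constraints. Their main result [6, Theorem 3.5] consists of two assertions about its tolerance $\epsilon$ and its iterates $\boldsymbol\xi^k$:

- **(A)** For $\epsilon>0$, the algorithm stops in finitely many iterations.
- **(B)** For $\epsilon=0$, all accumulation points of $\{\boldsymbol\xi^k\}$ are globally optimal.

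The only earlier proof we know is theirs. It extracts several subsequences, passes to the limit in the equation of a chord of a hyperbola, and distinguishes three cases for the limiting line.

We replace this analysis by one observation. Each cut divides the volume of a bounding box by at least the square root of the violated product, and this volume never falls below one. Assertion (A) follows at full strength, and so does (B) along each infinite branch.

We do not prove (B) in its stated generality, because it is false. The argument in [6] takes an arbitrary convergent subsequence and treats the cut made at one term as being in force at the next. This is legitimate within a branch, but a cut made in one branch is not inherited by another. We show that (B) can fail however the choices left open by the algorithm are made. We also show that (A) and (B) both hold without restriction once all branches share the cuts, and for $p=1$ this does not change the algorithm.

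Several ingredients have precedents. Reasoning along an infinite branch under least-bound selection is standard [2]. Our key inequality is a quantitative analogue of the fact, used by Sherali-Tuncbilek [8], that a variable responsible for a violation cannot lie at one of its bounds. Boxes anchored at the origin and cut at a radial projection occur in Tuy's polyblock method [10]. The separation argument for shared cuts follows the pattern of Kelley [4]. No result of these papers, or of [6], is assumed in our proofs.

Section 2 fixes the problem and the notation. Section 3 states the algorithm and proves its convergence properties. Section 4 gives the counterexample, and Section 5 adds a bound on the number of cuts.

## 2. Master Problem and Its Initial Cell

Let $X\subset\mathbb R^n$ be a nonempty polytope, and let $y_{ij}(\boldsymbol x)$, $i=1,2$, $j=1,\dots,p$, be affine functions. The problem is

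$$
[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}&\boldsymbol c^{\mathrm T}\boldsymbol x\\ \text{subject to}&\boldsymbol x\in X,\quad y_{1j}(\boldsymbol x)\,y_{2j}(\boldsymbol x)\le1,\quad j=1,\dots,p.\end{array}\right.
$$

Write $\ell_{ij}$ and $u_{ij}$ for the minimum and maximum of $y_{ij}$ on $X$. As in [6], we assume throughout that

$$
\ell_{ij}\ge0,\qquad \ell_{1j}\ell_{2j}\le1<u_{1j}u_{2j},\qquad i=1,2,\ j=1,\dots,p. \tag{2.1}
$$

We regard $\boldsymbol\xi\in\mathbb R^{2p}$ as $p$ points $\boldsymbol\xi_j=(\xi_{1j},\xi_{2j})$, one in each of $p$ planes, and likewise $\boldsymbol y(\boldsymbol x)$. Let

$$
f(\boldsymbol\xi)=\min\{\boldsymbol c^{\mathrm T}\boldsymbol x\mid \boldsymbol x\in X,\ \boldsymbol y(\boldsymbol x)\le\boldsymbol\xi\},
$$

where $\min\emptyset=+\infty$. The master problem is

$$
[\mathrm{MP}]\quad\left|\begin{array}{ll}\text{minimize}&f(\boldsymbol\xi)\\ \text{subject to}&\xi_{1j}\xi_{2j}\le1,\quad j=1,\dots,p.\end{array}\right.
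$$

Since $\boldsymbol y\ge\boldsymbol0$ on $X$, the two problems have the same optimal value $f^*$, which is $+\infty$ when [P] is infeasible.

For $0<a\le b$, define the triangle

$$
H[a,b]=\operatorname{conv}\{(0,0),\ (a,1/a),\ (b,1/b)\}.
$$

If $a<b$, it consists of the points $(\eta_1,\eta_2)$ satisfying

$$
a^2\eta_2\le\eta_1\le b^2\eta_2,\qquad \eta_1+ab\,\eta_2\le a+b. \tag{2.2}
$$

From $w+ab/w-a-b=(w-a)(w-b)/w$ we get

$$
(w,1/w)\in H[a,b]\quad\text{whenever }a\le w\le b. \tag{2.3}
$$

In particular, a subinterval gives a smaller triangle.

A *cell* is a product $\Psi=H[a_1,b_1]\times\cdots\times H[a_p,b_p]$, and $[a_j,b_j]$ is its *$j$th interval*. The initial cell $\Phi_0$ is given by

$$
a_j^0=\max\{\ell_{1j},1/u_{2j}\},\qquad 1/b_j^0=\max\{\ell_{2j},1/u_{1j}\}.
$$

By (2.1), we have $0<a_j^0\le b_j^0$.

**Lemma 2.1.** *If $\boldsymbol x$ is feasible to [P], there are $w_j\in[a_j^0,b_j^0]$ such that $\boldsymbol y_j(\boldsymbol x)\le(w_j,1/w_j)$ for every $j$.*

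Proof: Take $w_j=\max\{y_{1j}(\boldsymbol x),1/u_{2j}\}$. Then $a_j^0\le w_j\le u_{1j}$ and $1/w_j\ge y_{2j}(\boldsymbol x)\ge\ell_{2j}$. □

## 3. Convergence of the Divide-and-Cut Algorithm

### 3.1. Algorithm

The *value* of a cell is the minimum of $f$ over it, which is found by linear programming. To *enter* a cell means to discard it if its value is $+\infty$, and otherwise to put it on a list $\mathcal P$ together with a minimizer. In this notation, the algorithm of [6] reads as follows.

**Algorithm DC** (with tolerance $\epsilon\ge0$)

*Step 0.* Start with $\mathcal P=\emptyset$, enter $\Phi_0$, and set $k=0$.

*Step 1.* If $\mathcal P$ is empty, stop and report infeasibility. Otherwise remove from $\mathcal P$ a cell $\Psi_k$ of least value, and call its stored minimizer $\boldsymbol\xi^k$.

*Step 2.* Let $\rho_k=\max_j\sqrt{\xi^k_{1j}\xi^k_{2j}}$. If $\rho_k^2\le1+\epsilon$, stop and return $\boldsymbol\xi^k$. Otherwise let $r$ be the first index attaining the maximum.

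*Step 3.* Cut $\Psi_k$ in plane $r$ at $v_k=\sqrt{\xi^k_{1r}/\xi^k_{2r}}$. That is, form two *children* by replacing its $r$th interval $[a,b]$ with $[a,v_k]$ and with $[v_k,b]$, and enter both.

*Step 4.* Increase $k$ by one and go to Step 1. □

Everything below rests on the following inequality, which also shows that $a<v_k<b$.

**Lemma 3.1.** *At Step 3 we have*

$$
b/v_k\ge\rho_k,\qquad v_k/a\ge\rho_k. \tag{3.1}
$$

Proof: The point $\boldsymbol\xi_r^k=(\rho_kv_k,\ \rho_k/v_k)$ lies in $H[a,b]$, hence in the box $[0,b]\times[0,1/a]$. □

The next lemma is the usual consequence of selecting a cell of least value.

**Lemma 3.2.** *The list $\mathcal P$ is empty at Step 1 only if [P] is infeasible, and*

$$
f(\boldsymbol\xi^0)\le f(\boldsymbol\xi^1)\le\cdots\le f^*. \tag{3.2}
$$

*If $\boldsymbol\xi^k\to\bar{\boldsymbol\xi}$ and $\rho_k\to1$ along a subsequence, then $\bar{\boldsymbol\xi}$ is globally optimal to [MP], and $f(\boldsymbol\xi^k)\to f^*<+\infty$.*

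Proof: Children lie in their parent, so $f(\boldsymbol\xi^k)$ is nondecreasing. If [P] is feasible, apply Lemma 2.1 to an optimal $\boldsymbol x$. By (2.3), a cell whose intervals contain the respective $w_j$ has value at most $f^*$. The cell $\Phi_0$ is of this kind, and cutting such a cell produces another. Thus $\mathcal P$ always holds one at Step 1, which proves the first sentence.

For the second, take points of $X$ attaining $f(\boldsymbol\xi^k)$ along the subsequence, and let $\bar{\boldsymbol x}\in X$ be an accumulation point of them. Then $\boldsymbol y(\bar{\boldsymbol x})\le\bar{\boldsymbol\xi}$. Since $\rho_k\to1$, the point $\bar{\boldsymbol\xi}$ is feasible to [MP], and so

$$
f^*\le f(\bar{\boldsymbol\xi})\le\boldsymbol c^{\mathrm T}\bar{\boldsymbol x}=\lim f(\boldsymbol\xi^k)\le f^*.\qquad\square
$$

### 3.2. Convergence

The cells generated by DC form a binary tree with root $\Phi_0$. A *branch* is a finite or infinite sequence $\Psi_{k_0},\Psi_{k_1},\dots$ of cells that get cut, starting at the root, in which each cell is a child of the one before.

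**Theorem 3.3.** *Under (2.1), every run of Algorithm DC has the following properties.*

*(a) If $\epsilon>0$, the run is finite.*

*(b) If $\epsilon=0$ and the run is infinite, it has an infinite branch. Along every infinite branch, all accumulation points of $\{\boldsymbol\xi^{k_q}\}$ are globally optimal to [MP]. Moreover, $f(\boldsymbol\xi^k)\to f^*$ along the whole sequence.*

Proof: For a cell $\Psi$, let

$$
V(\Psi)=\prod_{j=1}^p b_j/a_j\ \ge1.
$$

This is the volume of its bounding box. Passing from $\Psi_k$ to a child divides $V$ by $b/v_k$ or by $v_k/a$, hence by at least $\rho_k$. Every branch therefore satisfies

$$
\prod_q\rho_{k_q}\le V(\Phi_0). \tag{3.3}
$$

By Step 2, each factor exceeds $\sqrt{1+\epsilon}$.

If $\epsilon>0$, then (3.3) bounds the depth of the binary tree, which proves (a).

If $\epsilon=0$ and the tree is infinite, we obtain an infinite branch by moving repeatedly to a child with infinitely many descendants. On any infinite branch, (3.3) forces $\rho_{k_q}\to1$. Accumulation points exist because $\Phi_0$ is compact, and Lemma 3.2 gives (b). □

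**Remark.** One need not identify an infinite branch to use (b). Keep, at each iteration, the iterate with the smallest $\rho_k$ so far. In an infinite run these smallest values exceed one and tend to one. By Lemma 3.2, all accumulation points of the kept iterates are globally optimal. If instead a run with $\epsilon=0$ stops at Step 2, its output is optimal by (3.2). □

### 3.3. Shared Cuts

Let **Algorithm DC′** be DC with one addition to Step 3: every cell of $\mathcal P$ whose $r$th interval has $v_k$ in its interior is also removed and cut in plane $r$ at $v_k$, and its children are entered. Lemmas 3.1 and 3.2 hold for DC′ with the same proofs. When $p=1$, the intervals of the listed cells have disjoint interiors, so DC′ coincides with DC.

**Theorem 3.4.** *Under (2.1), Algorithm DC′ is finite for $\epsilon>0$. For $\epsilon=0$, all accumulation points of its whole sequence $\{\boldsymbol\xi^k\}$ are globally optimal to [MP]. In particular, both statements hold for DC when $p=1$.*

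Proof: Suppose iterations $h<k$ cut in the same plane. Then $v_h$ is not interior to the interval cut at iteration $k$, so (3.1) gives

$$
|\log v_k-\log v_h|\ge\log\rho_k.
$$

The numbers $\log v_k$ are bounded, and there are only $p$ planes. Hence, for each $\delta>0$, only finitely many iterations have $\log\rho_k\ge\delta$. An infinite run thus has $\rho_k\to1$. For $\epsilon>0$ this contradicts Step 2, and for $\epsilon=0$ Lemma 3.2 applies. □

## 4. Counterexample for the Whole Sequence

We now show that (B) fails for the unmodified algorithm. Nothing in Section 3 depends on this section.

Let $T\subset[0,1]^3$ be the triangle with vertices

$$
\boldsymbol\tau^A=(1,0,1),\qquad\boldsymbol\tau^B=(1,\tfrac12,0),\qquad\boldsymbol\tau^C=(0,1,0),
$$

and consider

$$
\left|\begin{array}{ll}\text{maximize}&g_1+g_2+g_3,\quad\text{where }g_j=2y_{1j}+4y_{2j}+3\tau_j-9\\[2pt] \text{subject to}&\boldsymbol\tau\in T\\[2pt] &0\le y_{1j}\le\frac32,\quad 0\le y_{2j}\le2-\tau_j,\quad y_{1j}y_{2j}\le1,\quad j=1,2,3.\end{array}\right. \tag{4.1}
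$$

Substitute $\boldsymbol\tau=\lambda\boldsymbol\tau^A+\mu\boldsymbol\tau^B+(1-\lambda-\mu)\boldsymbol\tau^C$ with $\lambda,\mu\ge0$ and $\lambda+\mu\le1$, and minimize $-(g_1+g_2+g_3)$. This is an instance of [P] in the nonnegative variables $\boldsymbol x=(\boldsymbol y,\lambda,\mu)\in\mathbb R^8$. We keep the additive constant in the objective, as it has no effect on the algorithm.

The polytope $X$ has nonempty interior, and $\ell_{ij}=0$, $u_{1j}=\frac32$, $u_{2j}=2$. So all assumptions of [6] hold, and $\Phi_0=H[\frac12,\frac32]^3$. For fixed $\boldsymbol\tau$, the relaxed problem on a cell separates into three planar problems, which we solve first.

**Lemma 4.1.** *Fix $\tau_j\in[0,1]$, and maximize $g_j$ subject to the linear bounds on $\boldsymbol y_j$ in (4.1) and $\boldsymbol y_j\le\boldsymbol\xi_j\in H$.*

*(i) If $H=H[\frac12,1+e]$ with $0\le e\le\frac12$, the maximum is $e\tau_j$. It is attained only at*

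$$
\boldsymbol y_j=\boldsymbol\xi_j=\left(\frac{1+(1+e)\tau_j}{2},\ 2-\tau_j\right).
$$

*(ii) If $H=H[v,b]$ with $1\le v\le\frac54$ and $v<b\le\frac32$, the maximum is $-\gamma(v)-3(1-\tau_j)$, where $\gamma(v)=2(v-1)(2-v)/v$. It is attained only at $\boldsymbol y_j=\boldsymbol\xi_j=(v,1/v)$.*

Proof: (i) By (2.2),

$$
2y_{1j}+(1+e)y_{2j}\le2\xi_{1j}+(1+e)\xi_{2j}\le3+2e.
$$

Adding $(3-e)y_{2j}\le(3-e)(2-\tau_j)$ gives $g_j\le e\tau_j$. Equality in all three inequalities determines the stated point. This point is admissible: it lies on the chord because $1/(1+e)\le2-\tau_j\le2$, and its first coordinate is at most $\frac54$.

(ii) Since $vb<2$, we have $2v+4/v>2b+4/b$. Hence $(v,1/v)$ is the only maximizer of $2\xi_{1j}+4\xi_{2j}$ on $H$. It satisfies the bounds on $\boldsymbol y_j$, and $2v+4/v=6-\gamma(v)$. □

**Theorem 4.2.** *On (4.1), every run of Algorithm DC with $\epsilon=0$ is infinite and has the accumulation point*

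$$
\bar{\boldsymbol\xi}=\left((1,1),\ (\tfrac34,\tfrac32),\ (\tfrac12,2)\right).
$$

*This point is infeasible to [MP], since $\bar\xi_{12}\bar\xi_{22}=\frac98$.*

Proof: By Lemma 2.1 and (2.3), each feasible $\boldsymbol y_j$ lies below a point of $H[\frac12,1]$ or of $H[1,\frac32]$. Lemma 4.1 with $e=0$ or $v=1$ then gives $g_j\le0$. Hence $f^*\ge0$.

For $0<e\le\frac12$, put $e'=\sqrt{1+e/2}-1$ and $\gamma=\gamma(1+e')$. Then

$$
0<e'<e/4,\qquad 0<\gamma\le2e'<e/2. \tag{4.2}
$$

Define

$$
L=H[\tfrac12,1+e],\qquad L'=H[\tfrac12,1+e'],\qquad R=H[1+e',1+e].
$$

On a product of these triangles, Lemma 4.1 shows that the maximum of $g_1+g_2+g_3$ for fixed $\boldsymbol\tau$ is an affine function of $\boldsymbol\tau$. Table 4.1 lists its values at the vertices of $T$ for five cells.

**Table 4.1.** Relaxed problems of (4.1). The last two columns refer to the optimal solution.

| Row | Cell | $\boldsymbol\tau^A$ | $\boldsymbol\tau^B$ | $\boldsymbol\tau^C$ | Products $\xi_{1j}\xi_{2j}$ | $r$ |
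|---|---|---|---|---|---|---|
| 1 | $L\times L\times L$ | $\boxed{2e}$ | $3e/2$ | $e$ | $1+e/2,\ 1,\ 1+e/2$ | 1 |
| 2 | $L'\times L\times L$ | $\boxed{e'+e}$ | $e'+e/2$ | $e$ | $1+e'/2,\ 1,\ 1+e/2$ | 3 |
| 3 | $L'\times L\times L'$ | $2e'$ | $e'+e/2$ | $\boxed{e}$ | $1,\ 1+e/2,\ 1$ | 2 |
| 4 | $R\times L\times L$ | $\boxed{e-\gamma}$ | $e/2-\gamma$ | $e-\gamma-3$ | $1,\ 1,\ 1+e/2$ | 3 |
| 5 | $R\times L\times L'$ | $e'-\gamma$ | $\boxed{e/2-\gamma}$ | $e-\gamma-3$ | $1,\ 3(3+e)/8,\ 1$ | 2 |

By (4.2), the boxed entry is positive and is strictly the largest of the three. So each of these cells has negative value and a unique minimizer of $f$, given by Lemma 4.1. In row 1, the index $r=1$ is prescribed by Step 2.

In rows 1–4 the minimizer has $\boldsymbol\xi_r=(1+e/2,1)$. The cut is therefore made at $1+e'$, and it replaces $L$ by $L'$ and $R$. Consequently:

- the children of row 1 are rows 2 and 4;
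- row 2 has row 3 as a child, and row 3 has the child $L'\times L'\times L'$, which is row 1 with $e'$ in place of $e$;
- row 4 has row 5 as a child.

Let $e_0=\frac12$ and $e_{m+1}=e_m'$, so that $e_m\to0$. The initial cell is row 1 with $e=e_0$. Hence at Step 1 the list always contains a cell of row 1, 2 or 3 for some $e_m$. It follows that $f(\boldsymbol\xi^k)<0\le f^*$ for every $k$. No iterate is feasible, and the run is infinite.

By Theorem 3.3(b), $f(\boldsymbol\xi^k)\to f^*\ge0$. Since Step 1 selects a least value, no cell of negative value stays on the list forever. By induction on $m$, all five cells are therefore selected for every $e=e_m$. Row 5 supplies the iterates

$$
\left(\Bigl(1+e_{m+1},\ \frac1{1+e_{m+1}}\Bigr),\ \Bigl(\frac{3+e_m}4,\ \frac32\Bigr),\ \Bigl(\frac12,\ 2\Bigr)\right),\qquad m=0,1,\dots,
$$

which converge to $\bar{\boldsymbol\xi}$. □

The cells of row 5 lie on different side branches. Each is cut in the second plane, but none inherits that cut from an earlier one. This is the situation overlooked in the proof in [6].

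**Remark.** If ties are broken unfavorably, (B) fails already for $p=2$. Take $X=[0,2]^4$, $\boldsymbol y(\boldsymbol x)=\boldsymbol x$ and $\boldsymbol c=\boldsymbol0$. Then $\Phi_0=H[\frac12,2]^2$, all cells have value zero, and every point of a cell is a minimizer.

In $H[a,2]\times H[\frac12,2]$, let $\boldsymbol\xi_1$ be the midpoint of the chord and $\boldsymbol\xi_2=(1,1)$. This causes a cut in the first plane at some $v$. Next select the child $H[a,v]\times H[\frac12,2]$, with minimizer $((v,1/v),(\frac54,\frac54))$. Then repeat the procedure with $H[v,2]\times H[\frac12,2]$. Every second iterate has $\xi_{12}\xi_{22}=\frac{25}{16}$. □

## 5. Concluding Remark

Inequality (3.1) also bounds the work done by the unmodified algorithm when $\epsilon>0$. Let $\delta=\frac12\log(1+\epsilon)$ and $\Lambda_j=\log(b_j^0/a_j^0)$. Represent a cell by the box $\prod_j[\log a_j,\log b_j]$, omitting the coordinates with $\Lambda_j=0$, which are never cut.

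After $N$ cuts, the $N+1$ leaves of the tree, discarded cells included, tile the initial box. By (3.1), the $j$th side of each leaf has length at least $\min\{\Lambda_j,\delta\}$. Comparing volumes gives

$$
N+1\le\prod_{j=1}^p\max\left\{1,\ \frac{2\log(b_j^0/a_j^0)}{\log(1+\epsilon)}\right\}.
$$

For a fixed instance, Algorithm DC therefore solves $O(\epsilon^{-p})$ linear programs as $\epsilon\to0$.
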